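# The computational limits of dynamic optimal transport with one Wasserstein potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with optimal transport potentials (OTP-FM) replaces hard constraints on intermediate marginals by Wasserstein penalties that act over a time window of width $\tau$. It solves only a conditional approximation of the resulting variational problem, and its authors propose closing the gap as future work. We determine how far this can go for empirical marginals in unrestricted dimension and one potential of fixed strength centered at the midpoint. At $\tau=0$ the problem is a linear program of cubic size. For every fixed $\tau\in(0,1]$, we show that approximating an intermediate marginal of a minimizer is NP-hard, even to a constant Wasserstein error independent of $\tau$. The minimum action can be approximated within a factor $1+\varepsilon$ in time $L^{O(1+\tau/\sqrt\varepsilon)}$, where $L$ is the input length. Under Gap-ETH this exponent is optimal up to a constant factor once $\varepsilon/\tau^2$ is small. The results cover the box, triangular and Gaussian kernels.

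## 1 Introduction

Trajectory inference reconstructs the evolution of a population from unpaired snapshots. Kansal et al. (2026) approach it through the *OTP problem*, which adds to the dynamic optimal transport (OT) action one time-smeared penalty for each intermediate snapshot. Their algorithm, OTP-FM, makes two simplifications. Each trajectory is attracted to a single sample of each snapshot, drawn from a coupling chosen in advance, and the force is frozen at the snapshot time. They suggest retraining schemes and direct variational solvers as routes to the full problem.

With one intermediate snapshot, this goal looks within reach. The problem is convex in density and momentum. Hard constraints reduce it to two OT problems, and a potential of zero width reduces it to a barycenter of three measures. Known hardness results for unconstrained barycenters of empirical measures need a growing number of measures (Altschuler and Boix-Adserà, 2022).

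We show that temporal width alone makes the problem hard. The sample to which a particle is optimally matched changes while the potential is active, so one snapshot can play the role of arbitrarily many marginals. For one centered potential of fixed strength, in unrestricted dimension, our contributions are:

- **NP-hardness with three empirical marginals.** Unless P = NP, the intermediate marginals of a minimizer cannot be approximated to within a certain constant in polynomial time, however narrow the potential is.
- **A tight tradeoff between accuracy and time.** Relative error $\varepsilon$ in the action is achievable with running-time exponent $O(1+\tau/\sqrt\varepsilon)$. Under Gap-ETH, exponent $\Omega(\tau/\sqrt\varepsilon)$ is necessary when $\varepsilon/\tau^2$ is small.
- **A limit on improving OTP-FM.** With an optimal three-way coupling, its paths have relative error $O(\tau^2)$ in the action. Under Gap-ETH, no fixed polynomial running time achieves $o(\tau^2)$.

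## 2 Background and preliminaries

### 2.1 The OTP problem

Fix a strength $w>0$ and an even measurable shape $\eta$ satisfying
$$c_0\mathbf 1_{[-1/4,1/4]}(s)\le\eta(s)\le C_0e^{-|s|}$$
for some $c_0,C_0>0$. All three shapes used by Kansal et al. qualify. For a rational width $\tau\in(0,1]$, put $q(t)=\frac w\tau\eta\big(\frac{t-1/2}\tau\big)$.

An instance consists of measures $\mu_0,\mu_1,\nu$, each uniform on a list of at most $n$ rational points of $\mathbb R^d$, with repetitions allowed. Its bit length is $L$. The problem is
$$
\mathrm{OPT}=\min_{\rho,u}\ \frac12\int_0^1\Big(\|u_t\|^2_{L^2(\rho_t)}+q(t)\,\mathcal W_2^2(\rho_t,\nu)\Big)dt, \tag{1}
$$
over weak solutions of $\partial_t\rho+\nabla\cdot(\rho u)=0$ with $\rho_0=\mu_0$ and $\rho_1=\mu_1$. The factor $\frac12$ on the potential rescales $w$ to match the force used in OTP-FM. A *$(1+\varepsilon)$-estimate* is a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$.

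Positive constants $c,C$ may change between occurrences. They, and the constants in $\asymp$, depend only on $w$, $\eta$ and the absolute constants of Sec. 2.3. In particular, they do not depend on $\tau$.

### 2.2 Conditional paths with moving targets

We also write $q$ for the measure $q(t)dt$ on $[0,1]$, and $\langle\cdot,\cdot\rangle_q$ for its $L^2$ inner product. Let $\beta$ solve $\ddot\beta=q\beta$ with $\beta(0)=0$ and $\beta(1)=1$. Define
$$
\alpha(t)=\beta(1-t),\quad \gamma=\dot\beta(0),\quad G(s,t)=\frac{\beta(s\wedge t)\,\alpha(s\vee t)}{\gamma},\quad (Sf)(t)=\int G(t,s)f_s\,dq(s).
$$
Thus $G$ is the Dirichlet Green function of $-\partial_t^2+q$.

Given endpoints $x_0,x_1$ and a bounded measurable *target* $(y_t)$, the *cost* of a path $X$ from $x_0$ to $x_1$ is $\frac12\int(|\dot X|^2+q|X-y|^2)\,dt$. The unique minimizer solves $\ddot X=q(X-y)$ and equals
$$X=h+Sy,\qquad h=\alpha x_0+\beta x_1.$$
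Integration by parts gives its cost as
$$
\ell=\tfrac12\dot\beta(1)\big(|x_0|^2+|x_1|^2\big)+\tfrac12\|y\|_q^2-\Phi,\qquad 
\Phi=\gamma\langle x_0,x_1\rangle+\langle h,y\rangle_q+\tfrac12\langle y,Sy\rangle_q. \tag{2}
$$
We call $\Phi$ the *gain*. A *plan* is a random triple $(X_0,X_1,Y)$ with $X_0\sim\mu_0$, $X_1\sim\mu_1$, and $Y$ a jointly measurable process with $Y_t\sim\nu$ for almost every $t$. The mean of $\ell+\Phi$ is the same for all plans, so minimizing cost is equivalent to maximizing gain.

**Lemma 2.1 (Lagrangian form).** *Problem (1) has a minimizer, and $\mathrm{OPT}=\min_{\rm plans}\mathbb E\ell$. For every minimizer there is an optimal plan such that $X=h+SY$ has marginals $\rho_t$, and $(X_t,Y_t)$ is a $\mathcal W_2$-optimal coupling for almost every $t$.*

### 2.3 Complexity assumptions

The exponential time hypothesis (ETH) rules out time $2^{o(N)}$ for 3-SAT with $N$ clauses (Impagliazzo et al., 2001). Gap-ETH asserts that, for some $a,\delta>0$, time $O(2^{aN})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

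Call a graph *$\delta$-far* if every 3-coloring leaves at least a $\delta$ fraction of its edges monochromatic. We use the following known facts, in which $D\ge4$ is an absolute constant.

1. Deciding 3-colorability is NP-hard at maximum degree $D$ (Garey et al., 1976).
2. A polynomial-time reduction maps formulas with $N$ clauses to graphs with $O(N)$ edges and degree at most $D$. Satisfiable formulas become 3-colorable graphs, and formulas with gap $\delta$ become $\Omega(\delta)$-far graphs (Papadimitriou and Yannakakis, 1991; Bogdanov et al., 2002).
3. 3-SAT with $N$ clauses reduces in polynomial time to its constant-gap version with $N\operatorname{polylog}N$ clauses (Dinur, 2007).

## 3 The hardness of the OTP problem

### 3.1 Lower bounds

The first result concerns the interpolated marginals, which are what a trajectory inference method reports.

**Theorem 3.1 (Hardness of the marginals).** *There is $c>0$ such that, for every fixed $\tau$, it is NP-hard to distinguish the following two cases for instances supported in the unit ball:*

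- *every minimizer satisfies $\int x_{d-1}x_d\,d\rho_t\ge c$ for all $t\in[\frac14,\frac34]$;*
- *every minimizer satisfies $\int x_{d-1}x_d\,d\rho_t\le -c$ for all $t\in[\frac14,\frac34]$.*

*Hence, for any fixed $t$ in this range, no polynomial-time algorithm outputs a discrete measure within $\mathcal W_2$ distance $c/4$ of $\rho_t$ for some minimizer, unless P = NP.*

The second result concerns the value of (1).

**Theorem 3.2 (Hardness of the action).** *Fix $\tau$, and consider algorithms that return a $(1+\varepsilon)$-estimate.*

1. *Unless P = NP, none runs in time $\operatorname{poly}(L,1/\varepsilon)$.*
2. *Under ETH, none runs in time $L^{O(\varepsilon^{-\vartheta})}$ for all $\varepsilon\in(0,1]$, for any fixed $\vartheta\in(0,\frac12)$.*
3. *Under Gap-ETH, for every fixed $\varepsilon\le c\tau^2$, none runs in time $O(L^{c\tau/\sqrt\varepsilon})$.*

We now describe the construction. All proofs are in App. A.

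### 3.2 A clock

Place $\nu$ on a circle of radius $\tau$ and send particles past it at distance of order $\tau$. The best target of each particle then sweeps an arc of constant angle while the potential is active.

Choose a constant integer $A$ with $A(\alpha+\beta)\ge3$. In $\mathbb C=\mathbb R^2$, the endpoints $A\tau\mp\mathrm i$ give $h^*=A\tau(\alpha+\beta)+\mathrm i(\beta-\alpha)$. A target $\tau z$ with $|z_t|=1$ contributes
$$F(z)=\tau\langle h^*,z\rangle_q+\tfrac{\tau^2}2\langle z,Sz\rangle_q$$
to the gain. Let $I_0=[\frac12-\frac\tau4,\frac12+\frac\tau4]$.

**Lemma 3.3 (Clock).** *There is $z^*=e^{\mathrm i\phi}$, with $\phi:[0,1]\to(-\frac\pi2,\frac\pi2)$ continuous and increasing, such that every measurable $z$ of unit modulus satisfies*
$$\tfrac{\tau^2}2\|z-z^*\|_q^2\le F(z^*)-F(z)\le C\tau^2\|z-z^*\|_\infty^2.$$
*The measure $\phi_\#q$ has density at most $C$. The interval $\phi(I_0)$ has length at least $c$, and the density is at least $c$ on it.*

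### 3.3 Encoding constraints with uniform marginals

The clock will visit $m$ lists of vectors in turn. Let $U$ be a symmetric nonnegative $m\times m$ matrix with unit diagonal and row sums at most $D$. A *system for $U$* consists of equally long lists $P_1,\dots,P_m$ of unit vectors with nonnegative coordinates, such that $\langle p,p'\rangle\le U_{kl}$ for $p\in P_k$ and $p'\in P_l$. A selection $p_k\in P_k$ has *defect*
$$\operatorname{def}(p_1,\dots,p_m)=\frac1m\sum_{k,l}\big(U_{kl}-\langle p_k,p_l\rangle\big).$$
Let $\delta_-$ be the least defect of a selection. Let $\delta_+$ be the least mean defect of a random selection in which each $p_k$ is uniform on $P_k$. The second quantity is needed because a plan must use all atoms of $\nu$ equally.

**Lemma 3.4 (Coloring systems).** *Let $H$ have $N$ edges and degree at most $D$, and let $b\in\{1,\dots,N\}$ and $\theta\in(0,1)$. There are two explicit systems for the same $U$, each with $m\le4DN/b$ lists of length $36^b$ in dimension $O(N)$:*

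- *the graph system has $\delta_+=0$ if $H$ is 3-colorable, and $\delta_-\ge c\delta$ if $H$ is $\delta$-far;*
- *the reference system has $\theta/3\le\delta_-=\delta_+\le D\theta$.*

### 3.4 One potential as many marginals

Choose a constant integer $K_0$ with $2\pi/K_0\le|\phi(I_0)|$. Cut the unit circle into $K_0m$ equal half-open arcs and label them $1,\dots,m$ cyclically. Write $k(z)$ for the label of $z$. For $\xi\in(0,1]$, set
$$M=\lceil m/\xi\rceil,\qquad \zeta=e^{2\pi\mathrm i/M},\qquad \varsigma^2=\xi\tau^2/m.$$
Let $T$ be a large constant. The *instance of a system* has the following atoms, indexed by *types* $j\in\mathbb Z_M$:
$$
\begin{aligned}
\mu_0&:\ \big(\zeta^j(A\tau-\mathrm i),\,Te_j,\,0\big),\\
\mu_1&:\ \big(\zeta^j(A\tau+\mathrm i),\,Te_j,\,0\big),\\
\nu&:\ \big(\tau\zeta^j,\,0,\,\varsigma p\big),\qquad p\in P_{k(\zeta^j)}.
\end{aligned}
$$
The first component runs the clock. The orthonormal tags $e_j$ pair the endpoints. The last component rewards consistent selections through the term $\langle y,Sy\rangle_q$ in (2).

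**Proposition 3.5 (Simulation).** *There are numbers $V_j\ge0$, depending on the system only through $U$, with the following properties.*

1. *Every triple $(x_0,x_1,y)$ of atoms and an atom-valued target, with $x_0$ of type $j$, satisfies*
$$\Phi\le V_j+\frac{\xi\tau^2}{m^2}\big(C\sqrt\xi-c\,\delta_-\big).$$
2. *With $\bar V$ the average of the $V_j$, some plan satisfies*
$$\mathbb E\Phi\ge\bar V-C\frac{\xi\tau^2}{m^2}\big(\sqrt\xi+\delta_+\big).$$

The first bound covers all measurable targets, including those that linger on a list, skip lists, or switch rapidly within a list.

## 4 A matching algorithm

Divide $[0,1]$ into $k$ intervals, called *slots*, and restrict to plans whose target is constant on each slot. Each path is then conditioned on $k$ samples of $\nu$. The best such plan solves a multimarginal linear program with at most $n^{k+2}$ variables and cost (2).

**Theorem 4.1 (Approximation scheme).** *For every integer $m\ge1$ there is a data-independent partition into at most $7m$ slots whose best plan has mean cost at most $(1+C\tau^2/m^2)\,\mathrm{OPT}$. Consequently, for fixed $\tau$ and $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-estimate and a plan of mean cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $O(L^{C(1+\tau/\sqrt\varepsilon)})$.*

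In our notation, the OTP-FM path for a triple of samples $(x_0,x_1,y)$ solves $\ddot X_t=q(t)(X_{1/2}-y)$ with endpoints $x_0,x_1$.

**Corollary 4.2 (Optimal order in the width).** *A linear program with at most $n^3$ variables finds a coupling of $(\mu_0,\mu_1,\nu)$ under which the mean cost of the OTP-FM paths is a $(1+C\tau^2)$-estimate. Under Gap-ETH, for every fixed $\tau$ and $a\ge1$, no algorithm running in time $O(L^a)$ returns a $(1+c\tau^2/a^2)$-estimate.*

## 5 Related work

Kansal et al. (2026) introduced the OTP problem and describe its marginal version as computationally challenging, without a lower bound. Two neighboring problems have simple structure. Liu and Loeper (2018) note that a Wasserstein potential acting at one instant gives a barycenter problem. Emerick and Bamieh (2023) study our running cost with a constant weight and a free terminal marginal. For an absolutely continuous source and a static target, they show that the solution follows a geodesic. The force in (1) also appears in Brenier's Monge–Ampère gravitation (see Ambrosio et al., 2020).

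The closest lower bound is the NP-hardness of barycenters of Altschuler and Boix-Adserà (2022), from whom we take the idea of encoding constraints as inner products. It needs a growing number of marginals and concerns inverse-polynomial accuracy. Wang and Xie (2025) give an approximation scheme for barycenters with exponent $O(1/\varepsilon)$. Li and Anantharam (2019) reduce coloring to a coupling problem, again with many marginals. The hardness results we know for few marginals impose sparsity on the solution (Borgwardt and Patterson, 2021) or describe a marginal implicitly (Taşkesen et al., 2021). Ours use three explicit lists and no added constraint.

Lemma 3.4 localizes the random color permutation of Goldreich et al. (1991), in the spirit of zero-knowledge PCPs (Dwork et al., 1992). Broadbent and Grilo (2020) also use simulatable local views to prescribe marginals in a reduction. Deriving the optimality of an approximation scheme from short PCPs and grouped variables follows Marx (2007).

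## 6 Conclusion

Giving a single Wasserstein potential positive width turns a small linear program into an NP-hard problem. Under Gap-ETH, the running-time exponent for approximating its action is governed by $\tau/\sqrt\varepsilon$.

**Practical implications.** In the worst case, conditioning on more samples per snapshot and optimizing their coupling has the best possible exponent up to a constant, assuming Gap-ETH. Retraining schemes and direct solvers can have better guarantees only under further assumptions on the data.

**Limitations and future work.** Our constants deteriorate exponentially in $w$, so the results give no useful numerical estimate at the strength $w\approx1000$ recommended for OTP-FM. Theorem 3.1 exploits a near tie between two distant flows, which is why it is compatible with Theorem 4.1. Corollary 4.2 uses an optimized coupling rather than the chained couplings of Kansal et al. We leave open the sharp dependence on $w$ and the complexity of high-precision computation in fixed dimension.

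## A Proofs of theorems

### A.1 Basic estimates and the Lagrangian form

Put $r_t=\tau+|t-\frac12|$ and $Q=q([0,1])$. The assumptions on $\eta$ give $q(I_0)\ge c$ and $\int r_t^k\,dq\le C\tau^k$ for $k=0,1,2$.

The solution of $\ddot f=qf$ with $f(0)=0$ and $\dot f(0)=1$ is convex and increasing. Hence $f\le\dot f$ on $[0,1]$, and Grönwall's inequality gives $1\le\dot f\le e^Q$. Since $\beta=f/f(1)$, we obtain $\dot\beta\asymp1$. Therefore
$$\gamma\asymp1,\qquad \alpha+\beta\asymp1,\qquad |\beta-\alpha|\asymp|t-\tfrac12|,$$
and
$$0\le G(s,t)\le Ct(1-t)\ \text{ for all }s,\qquad G(s,t)\ge ct(1-t)\ \text{ for }s\in[\tfrac14,\tfrac34]. \tag{3}$$

The operator $S$ is self-adjoint and positive semidefinite on $L^2(q)$. Since $S1=1-\alpha-\beta\le1$, it has norm at most one on $L^\infty$ and, by the Schur test, on $L^2(q)$. By (3), $\kappa:=\langle1,S1\rangle_q\asymp1$, and $S1\ge c$ on $[\frac14,\frac34]$.

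*Proof of Lemma 2.1.* Projection onto a ball containing the data does not increase the action. On that ball, curves of bounded action are uniformly $\frac12$-Hölder in $\mathcal W_2$. The Arzelà–Ascoli theorem and lower semicontinuity give a minimizer.

Take any plan and any random path $X$ joining its endpoints. Set $\rho_t=\operatorname{Law}(X_t)$ and $u_t(x)=\mathbb E[\dot X_t\mid X_t=x]$. By Jensen's inequality, the action of this flow is at most the mean cost of $X$. In particular, $\mathrm{OPT}\le\mathbb E\ell$.

Conversely, take a minimizer. The superposition principle (Ambrosio et al., 2008, Thm. 8.2.1) gives a random absolutely continuous path with $X_t\sim\rho_t$ and $\dot X_t=u_t(X_t)$. Choose optimal couplings of $\rho_t$ and $\nu$ measurably in $t$ (Villani, 2009, Cor. 5.22) and disintegrate them in $(t,x)$. This realizes $Y_t$ as a measurable function of $t$, $X_t$ and an independent uniform variable. The mean cost of $X$ with target $Y$ is then $\mathrm{OPT}$. It is also at least $\mathbb E\ell\ge\mathrm{OPT}$, and equality forces $X=h+SY$ almost surely. ∎

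### A.2 Proof of Lemma 3.3

**Fixed point.** For continuous $z$ of unit modulus, $x=h^*+\tau Sz$ has real part at least $2\tau$. Since
$$\Big|\frac x{|x|}-\frac{x'}{|x'|}\Big|\le\frac{|x-x'|}{\sqrt{|x||x'|}},$$
the map $z\mapsto x/|x|$ is a $\frac12$-contraction in the supremum norm. Let $z^*=e^{\mathrm i\phi}$ be its fixed point, with $|\phi|<\pi/2$, and put $x^*=h^*+\tau Sz^*$. Because $|x^*-h^*|\le\tau\le|h^*|/3$, we have $|x_t^*|\asymp r_t$.

**Quadratic growth.** For unit $z_t$ we have $\langle x^*_t,z_t-z_t^*\rangle=-\frac12|x^*_t||z_t-z_t^*|^2$. Expanding $F$ at $z^*$ gives
$$F(z^*)-F(z)=\frac\tau2\int|x^*||z-z^*|^2dq-\frac{\tau^2}2\langle z-z^*,S(z-z^*)\rangle_q.$$
The lower bound follows from $|x^*|\ge2\tau$ and $\|S\|\le1$. The upper bound follows from $S\succeq0$ and $\int r_t\,dq\le C\tau$.

**Angular speed.** The acceleration $\ddot x^*=q(x^*-\tau z^*)$ is parallel to $x^*$, so the angular momentum $|x^*|^2\dot\phi$ is constant. Moreover,
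$$\phi(1)-\phi(0)=2\arctan\frac1{A\tau}\asymp1,\qquad\int_0^1r_t^{-2}dt\asymp\frac1\tau.$$
Thus $\dot\phi\asymp\tau/r_t^2$, and $|\phi(I_0)|\ge c$. The density of $\phi_\#q$ at $\phi(t)$ is
$$q(t)/\dot\phi(t)\asymp\eta(s)(1+|s|)^2,\qquad s=(t-\tfrac12)/\tau.$$
This is bounded above everywhere and bounded below for $t\in I_0$. ∎

### A.3 Proof of Lemma 3.4

**Construction.** Greedily partition the edges into at most $2D-1$ matchings. Pad each with new isolated edges until its size is divisible by $b$, and cut it into matchings of size $b$. There are now at most $2DN$ edges.

Orient the edges. Introduce variables $\pi_v\in\mathfrak S_3$ and $a_v\in\{1,2,3\}$ for each non-isolated vertex, and $\sigma_{uv}\in\mathfrak S_3$ for each edge. Each edge carries two checks:
$$\text{(A)}\quad\pi_u=\sigma_{uv}\pi_v,\qquad\qquad\text{(B)}\quad a_u\ne\sigma_{uv}(a_v).$$
Each check involves three variables and has 36 satisfying assignments.

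A *block* consists of the checks of one kind on one matching, so there are $m\le4DN/b$ blocks. Block $k$ has a set $\Omega_k$ of $3b$ variables and $36^b$ satisfying assignments $f$. Define
$$P_k=\Big((3b)^{-1/2}\sum_{\omega\in\Omega_k}e_{\omega,f(\omega)}\Big)_f,\qquad U_{kl}=\frac{|\Omega_k\cap\Omega_l|}{3b}.$$
Each variable lies in at most $D$ blocks, so the row sums of $U$ are at most $D$. Also, $3b(U_{kl}-\langle p_k,p_l\rangle)$ counts the shared variables on which the two assignments disagree.

**Colorable graphs.** Let $\chi$ be a proper coloring, extended to the padding. Draw the $\pi_v$ independently and uniformly, and set $a_v=\pi_v(\chi_v)$ and $\sigma_{uv}=\pi_u\pi_v^{-1}$. All checks hold and the defect is zero.

For either check, the map from $(\pi_u,\pi_v)$ to its three variables is injective. For (B), this holds because $a_u=\pi_u(\chi_u)$ and $\sigma_{uv}(a_v)=\pi_u(\chi_v)$ determine $\pi_u$, and then $\pi_v$. Each check therefore receives a uniform satisfying assignment. Checks on a matching are independent, so each $p_k$ is uniform on $P_k$.

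**Far graphs.** Given a selection, call a variable *disputed* if two blocks assign it different values. Color $v$ by $\pi_v^{-1}(a_v)$, resolving disputes arbitrarily. An edge is properly colored if none of its five variables is disputed. Each variable concerns at most $D$ edges, so at least $\delta N/D$ variables are disputed. The defect is at least $\delta N/(3bmD)\ge c\delta$.

**Reference system.** Using new orthonormal vectors, let the $k$th list consist of $36^b$ copies of
$$\sqrt{\frac{1-\theta}{3b}}\sum_{\omega\in\Omega_k}e_\omega+\sqrt\theta\,e'_k.$$
The defect is $\frac\theta m\sum_{k\ne l}U_{kl}\le D\theta$. It is at least $\theta/3$ because the two blocks on a matching share their $b$ edge variables. ∎

### A.4 Proof of Proposition 3.5

**Setup.** Let $k_j(t)=k(\zeta^jz_t^*)$ be the list scheduled for type $j$ at time $t$. By Lemma 3.3 and the choice of $K_0$, every label $l$ satisfies
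$$q\{t:k_j(t)=l\}\le C/m,\qquad q\{t\in I_0:k_j(t)=l\}\ge c/m. \tag{4}$$
Define
$$\Gamma_j=\iint G(s,t)\,U_{k_j(s)k_j(t)}\,dq(s)\,dq(t),\qquad V_j=\gamma(T^2+A^2\tau^2-1)+F(z^*)+\tfrac{\varsigma^2}2\Gamma_j.$$

If the endpoints have different types, then $\Phi\le C$, while $V_j\ge\gamma T^2-C$, with $C$ independent of $T$. For large $T$ we get $V_j\ge0$ and $\Phi\le V_j-1$. Since $\delta_-\le D$, this proves part 1 for such endpoints, provided $c\le1/D$.

If both endpoints have type $j$, write $y_t=(\tau z_t,0,\varsigma p_t)$. Then
$$\Phi-V_j=F(\zeta^{-j}z)-F(z^*)+\tfrac{\varsigma^2}2\big(\langle p,Sp\rangle_q-\Gamma_j\big). \tag{5}$$

**Times off the schedule.** Put $Z=m^2\|z-\zeta^jz^*\|_q^2$. Call $t$ *bad* if $k(z_t)\ne k_j(t)$. Let $B_l$ be the set of bad times with $k(z_t)=l$, and let $v_l=q(B_l)$.

For $t\in B_l$, the point $\zeta^jz_t^*$ lies within distance $|z_t-\zeta^jz_t^*|$ of one of the at most $2K_0$ endpoints of the arcs labeled $l$. The times at which it lies within distance $\varrho$ of these endpoints have mass at most $C\varrho$. Taking $\varrho=v_l/(2C)$ gives
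$$\int_{B_l}|z-\zeta^jz^*|^2dq\ge cv_l^3,\qquad\text{so}\qquad \frac1m\sum_l(mv_l)^3\le CZ.$$
By (4), the row-sum bound and Hölder's inequality, pairs $(s,t)$ containing a bad time contribute to $\langle p,Sp\rangle_q$ at most
$$C\sum_{k,l}U_{kl}\,v_k\Big(\frac1m+v_l\Big)\le C\sum_k\Big(\frac{v_k}m+v_k^2\Big)\le\frac Cm\big(Z^{1/3}+Z^{2/3}\big). \tag{6}$$

**Times on the schedule.** Let $p'_t=p_t$ at good times, and let $p'_t$ be the first entry of $P_{k_j(t)}$ at bad times. All inner products are nonnegative, so pairs of good times contribute at most $\langle p',Sp'\rangle_q$. The difference $\Gamma_j-\langle p',Sp'\rangle_q$ is the integral of the nonnegative function
$$G(s,t)\big(U_{k_j(s)k_j(t)}-\langle p'_s,p'_t\rangle\big).$$
For each $l$, independently draw $s_l$ from $q$ conditioned on $\{t\in I_0:k_j(t)=l\}$. Restricting the integral to pairs in $I_0$ with different labels, and using (3) and (4), gives
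$$\Gamma_j-\langle p',Sp'\rangle_q\ge\frac cm\,\mathbb E\operatorname{def}(p'_{s_1},\dots,p'_{s_m})\ge\frac{c\delta_-}m. \tag{7}$$

Combining (5)–(7) with Lemma 3.3 yields
$$\frac{m^2}{\tau^2}(\Phi-V_j)\le-\frac Z2+C\xi\big(Z^{1/3}+Z^{2/3}\big)-c\xi\delta_-\le C\xi^{3/2}-c\xi\delta_-,$$
where the last step is Young's inequality. This proves part 1.

**A good plan.** Draw a uniform type $j$ for both endpoints. Independently draw a selection $(p_1,\dots,p_m)$ attaining $\delta_+$. Round $z_t^*$ to a nearest $M$th root of unity $\hat z_t$. Set $z_t=\zeta^j\hat z_t$ and $Y_t=(\tau z_t,0,\varsigma p_{k(z_t)})$. Then $Y_t\sim\nu$ for every $t$.

By Lemma 3.3, the clock term in (5) is at least $-C\tau^2/M^2\ge-C\xi^2\tau^2/m^2$. At a bad time, $\zeta^jz^*_t$ is within $\pi/M$ of one of the $K_0m$ arc endpoints. Bad times therefore have mass at most $Cm/M\le C\xi$.

By (4), pairs containing a bad time account for at most $C\xi/m$ of $\Gamma_j$. The remaining pairs fall short of their part of $\Gamma_j$ by at most $C\operatorname{def}(p_1,\dots,p_m)/m$. Taking expectations in (5) proves part 2. ∎

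### A.5 Proof of Theorem 3.2

**Winner and loser.** Let $H$ be either 3-colorable or $\delta$-far. Build the instances of the graph system and the reference system with $\theta=c_1\delta$ and $\xi=(c_2\theta)^2$, for small constants $c_1,c_2$. Call the graph instance the *winner* if $H$ is colorable, and call the reference instance the winner otherwise. The other instance is the *loser*.

Let $C_*$ bound both constants $C$ in Proposition 3.5, and put
$$g=C_*\frac{\xi\tau^2}{m^2}\cdot\begin{cases}\sqrt\xi&\text{if $H$ is colorable},\\ \sqrt\xi+D\theta&\text{otherwise}.\end{cases}$$
The loser has $\delta_-\ge\theta/3$ in the first case and $\delta_-\ge c\delta$ in the second. For small enough $c_1,c_2$, Proposition 3.5 therefore gives
$$
\begin{aligned}
&\text{winner:}&&\Phi\le V_j+g\ \text{ always, and }\ \mathbb E\Phi\ge\bar V-g\ \text{ for some plan};\\
&\text{loser:}&&\Phi\le V_j-100g\ \text{ always}.
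\end{aligned}\tag{8}
$$
Decreasing $c_1$ makes $g$ smaller than any prescribed constant. Once $c_1,c_2$ are fixed, $g\ge c\delta^3\tau^2/m^2$.

The two instances have the same second moments, so (2) and (8) show that the loser's optimum exceeds the winner's by at least $99g$. Both optima are at most $C$, since all atoms have norm at most $C$.

**Rounding.** Regard atoms as indexed list entries, so that plans carry over when the atoms move. Moving every atom by at most $\upsilon\le1$ changes each cost and gain by at most $C\upsilon$, and each path $h+Sy$ by at most $\upsilon$. We round to rational atoms with $\upsilon$ a small multiple of $\delta^3\tau^2/m^2$, so that costs and gains change by at most $g/2$. Two $(1+\varepsilon)$-estimates then identify the winner whenever
$$\varepsilon\le c\delta^3\tau^2/m^2. \tag{9}$$
For fixed $\tau$, the input length and construction time are at most $36^b\operatorname{poly}(N,1/\delta)$.

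**Part 1.** A graph that is not 3-colorable is $1/N$-far. Take $b=1$ and $\delta=1/N$. Then $L$ is polynomial in $N$, and (9) holds for an inverse-polynomial $\varepsilon$.

**Part 2.** By Sec. 2.3, a formula with $N_0$ clauses gives a graph with $N\le N_0\operatorname{polylog}N_0$ edges and constant $\delta$. Take $b=1$ and $\varepsilon=c\tau^2/N^2$. The assumed algorithm decides the formula in time $2^{O(N^{2\vartheta}\log N)}=2^{o(N_0)}$.

**Part 3.** Gap-ETH gives constants $a,\delta>0$ for which the promise coloring problem has no $O(2^{aN})$ algorithm. Condition (9) now reads $m\le m_*$, where $m_*=c\tau/\sqrt\varepsilon$. If $\varepsilon/\tau^2$ is below a suitable constant, then $m_*\ge4D$ and $36^{4D/m_*}\le2^{a/2}$.

Take $b=\lceil4DN/m_*\rceil\le N$. Then $m\le m_*$, and both $L$ and the construction time are at most $36^{4DN/m_*}\operatorname{poly}(N)$. For a small constant $c'$, an algorithm with running time $O(L^{c'm_*})$ would solve the coloring problem in time $2^{aN/2}\operatorname{poly}(N)$. This is a contradiction. ∎

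### A.6 Proof of Theorem 3.1

We let the moving particles choose between the two instances of App. A.5, taken with $b=1$ and $\delta=1/N$. Two extra coordinates record the choice.

**Construction.** Place both systems in a common space, and call their intermediate marginals $\nu_H$ and $\nu_{\rm ref}$. For $i=0,1$, define
$$
\hat\mu_i=\tfrac12\,\mu_i\otimes\delta_{(T,0)}+\tfrac12\,\delta_0\otimes\delta_{(-T,0)},\qquad
\hat\nu=\tfrac12\,\nu_H\otimes\delta_{(0,T)}+\tfrac12\,\nu_{\rm ref}\otimes\delta_{(0,-T)}.
$$
Call endpoints in the first half *moving* and those in the second half *idle*. Define a benchmark that depends only on $x_0$:
$$B=\gamma T^2+\tfrac\kappa2T^2+\begin{cases}V_j&\text{if $x_0$ is moving, of type }j,\\ \frac\kappa2(\tau^2+\varsigma^2)&\text{if $x_0$ is idle}.\end{cases}$$
Let the moving mass follow the winner's plan from (8), and give the idle mass a constant target drawn from the loser. This is a plan with $\mathbb E\Phi\ge\mathbb EB-g/2$.

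**Switching is costly.** For an arbitrary target, let $\sigma_t$ be the sign of its last coordinate. Let $\bar\sigma$ be a sign taken on at least half of the $q$-mass of $I_0$. Put
$$E=\{t:\sigma_t\ne\bar\sigma\},\qquad\Theta=\int_Et(1-t)\,dq(t).$$
On $E$, replace the target by an atom of sign $\bar\sigma$ with the same clock position. This leaves $\langle h,y\rangle_q$ unchanged. By (3), the gain from the last coordinate increases by
$$2T^2\iint_{E\times E^c}G\,dq\,dq\ge cT^2\Theta.$$
The gain from the system coordinates decreases by at most $\varsigma^2\int_ES1\,dq\le C\Theta$. These constants do not depend on $T$, so for large $T$ the net increase is at least $\Theta$.

**The winner is chosen.** Consider a target of constant sign.

- With two moving endpoints, (8) gives $\Phi\le B+g$ for the winner's sign and $\Phi\le B-100g$ for the loser's.
- With two idle endpoints, $\Phi\le B$.
- With one endpoint of each kind, $\Phi\le-\gamma T^2+\frac\kappa2T^2+C\le B-2$ for large $T$.

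Let $\mathcal X$ be the event that the endpoints are of different kinds. Let $\mathcal L$ be the event that $x_0$ is moving and $\bar\sigma$ is the loser's sign. Taking $g\le1/100$, we conclude that every triple satisfies
$$\Phi\le B+g-100g\mathbf 1_{\mathcal L}-\mathbf 1_{\mathcal X}-\Theta.$$
Hence every plan within $g$ of optimal satisfies
$$100g\,\mathbb P(\mathcal L)+\mathbb P(\mathcal X)+\mathbb E\Theta\le3g. \tag{10}$$

**Reading the choice.** Fix such a plan and $t\in[\frac14,\frac34]$. Let $X',X''$ be the last two coordinates of $X_t$, and let $\chi$ be the indicator that $X_0$ is moving. Outside $\mathcal X$,
$$X'=T(\alpha+\beta)(t)\,(2\chi-1).$$
The coordinate $X''=T(S\sigma)(t)$ has mean zero, because the two halves of $\hat\nu$ have equal mass. By (3), $|X''-T\bar\sigma\,S1(t)|\le CT\Theta$.

If $H$ is colorable, (10) gives $\mathbb E[\chi\bar\sigma]=\frac12-2\mathbb P(\mathcal L)\ge0.44$. Therefore
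$$\mathbb E[X'X'']\ge T^2\big(0.88\,(\alpha+\beta)(t)\,S1(t)-Cg\big)\ge c$$
once $g$ is small. If $H$ is not colorable, the same argument gives $\mathbb E[X'X'']\le-c$.

**Conclusion.** Round the atoms as in App. A.5. By Lemma 2.1, every minimizer of the rounded instance comes from a plan that is within $g$ of optimal for the unrounded one. Its paths move by at most $\upsilon$, so the two bounds persist with a smaller $c$. Scaling by a constant puts the data in the unit ball. The construction takes polynomial time, which proves NP-hardness.

Finally, $\rho_t$ is supported in the unit ball, since $h+Sy$ is a convex combination of atoms. A measure within $\mathcal W_2$ distance $\varrho$ of $\rho_t$ therefore changes the moment by at most $2\varrho+\varrho^2$. For $\varrho=c/4$ this is less than $c$, so the sign is preserved. ∎

### A.7 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Take the optimal plan from Lemma 2.1. Write $J=\mathrm{OPT}$, and write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. Below, times range over the full-measure set on which $(X_t,Y_t)$ is an optimal coupling of $\rho_t$ and $\nu$.

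Since $\ddot X=q(X-Y)$, the Cauchy–Schwarz inequality gives
$$\int_0^1\|\ddot X_t\|\,dt\le\sqrt{2QJ},\qquad\|\dot X_t\|\le\|X_1-X_0\|+\sqrt{2QJ}\le C\sqrt J. \tag{11}$$
Define
$$R(s,t)=\mathbb E\langle X_t-X_s,Y_t-Y_s\rangle=\mathbb E\langle X_t,Y_t-Y_s\rangle+\mathbb E\langle X_s,Y_s-Y_t\rangle.$$
Both summands are nonnegative, by optimality of the couplings.

**The target moves little.** Put $\bar Y=\kappa^{-1}\int Y\,S1\,dq$ and $\Delta(t)=\|Y_t-\bar Y\|$. Compare the optimal plan with the plan whose target is constantly $Y_s$. With $f_t=Y_s-Y_t$, the change in gain is $\langle X,f\rangle_q+\frac12\langle f,Sf\rangle_q$, and its mean is nonpositive. Cauchy–Schwarz for the form $\langle\cdot,S\cdot\rangle_q$ gives $\langle f,Sf\rangle_q\ge\kappa|Y_s-\bar Y|^2$. Thus
$$\frac\kappa2\Delta(s)^2\le\int R(s,t)\,dq(t)\le C\sqrt J\int(r_s+r_t)\big(\Delta(s)+\Delta(t)\big)dq(t).$$
Let $\Lambda=\sup_t\Delta(t)/r_t$, which is finite because $\nu$ has bounded support. The right side is at most $C\sqrt J\Lambda r_s^2$, so $\Lambda^2\le C\sqrt J\Lambda$. Hence
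$$\Delta(t)\le C\sqrt J\,r_t,\qquad R(s,t)\le CJ(r_s+r_t)^2. \tag{12}$$

**Freezing a slot.** Slots of zero mass can be ignored. On any other slot $I$, independently draw $s$ from $q$ conditioned on $I$, and replace the target by $Y_s$. The result is a plan. If we keep the path $X$, the mean cost increases by
$$\operatorname{err}(I)=\frac1{2q(I)}\iint_{I\times I}R\,dq\,dq\le CJ\int_Ir_t^2\,dq. \tag{13}$$
Reoptimizing the path can only lower the cost.

**Telescoping.** For integers $-m\le i<m$, define the cell
$$\mathcal C_i=\{t\in[0,1]:i\le(t-\tfrac12)/\tau<i+1\}.$$
Divide each nonempty cell into $\lceil m/(1+|i|)^2\rceil$ equal slots. Each of the two remaining tails forms one slot. There are at most $7m$ slots, and by (13) the tails contribute at most $CJ\tau^2/m^2$.

On $\mathcal C_i$, (12) bounds $\Delta$ by $\Delta_i=C\sqrt J\tau(1+|i|)$. Set
$$\Psi(t)=\mathbb E\langle\dot X_t,Y_t-\bar Y\rangle+2\Delta_i\int_0^t\|\ddot X_{t'}\|\,dt'.$$
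For $s<t$, both $(t-s)\dot X_s$ and $(t-s)\dot X_t$ are within $(t-s)\int_s^t\|\ddot X\|$ of $X_t-X_s$ in $L^2(\mathbb P)$. Subtracting $\bar Y$ from both targets in the definition of $R$ therefore gives
$$0\le R(s,t)\le(t-s)\big(\Psi(t)-\Psi(s)\big)\qquad\text{for }s<t\text{ in }\mathcal C_i.$$
So $\Psi$ is nondecreasing on the cell. Its oscillations on the slots sum to at most its oscillation on the cell, which is at most $C\Delta_i\sqrt J$ by (11).

Every slot in the cell satisfies $|I|\le\tau(1+|i|)^2/m$ and $q(I)\le Ce^{-|i|}(1+|i|)^2/m$. Hence
$$\sum_{I\subset\mathcal C_i}\operatorname{err}(I)\le\sum_{I\subset\mathcal C_i}q(I)\,|I|\operatorname{osc}_I\Psi\le Ce^{-|i|}(1+|i|)^5\,\frac{J\tau^2}{m^2}.$$
Summing over $i$ proves the error bound.

**Running time.** Take $m=\lceil C\tau/\sqrt\varepsilon\rceil$ with $C$ large enough that the relative error is at most $\varepsilon/3$. For targets that are constant on slots, $\ell$ is a sum over coordinates of one data-independent quadratic form. This form is translation invariant and vanishes only when all its arguments coincide. It can therefore be approximated from above, within a factor $1+\varepsilon/3$, by a form with rational coefficients. For fixed $\tau$ and $\varepsilon$ these coefficients are constants. The resulting rational linear program has at most $n^{7m+2}$ variables and is solvable in time $O(L^{Cm})$. ∎

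*Proof of Corollary 4.2.* Apply (13) to the single slot $[0,1]$. The best three-way coupling has mean cost at most $(1+C\tau^2)J$. Rational approximation of the coefficients within a factor $1+\tau^2$ preserves this bound.

It remains to freeze the force. Fix $(x_0,x_1,y)$ and let $\tilde X$ be the OTP-FM path. Let $g_0\ge0$ solve $-\ddot g_0=q$ with zero boundary values. Then
$$\tilde X_{1/2}-y=\frac{(x_0+x_1)/2-y}{1+g_0(1/2)},$$
so $\sup_t|\dot{\tilde X}_t|^2\le C(|x_1-x_0|^2+|x_0-y|^2)$. The right side is at most $C\ell$, because the optimal path stays within $\sqrt{2\ell}$ of $x_0$ and comes within $\sqrt{2\ell/Q}$ of $y$.

With $f_t=\tilde X_t-\tilde X_{1/2}$, we have $(-\partial_t^2+q)\tilde X=q(y+f)$. Thus $\tilde X$ differs from the optimal path by $Sf$, and its excess cost is
$$\tfrac12\langle f,Sf\rangle_q\le\tfrac12\|f\|_q^2\le C\tau^2\ell.$$
The mean cost is at least $\mathrm{OPT}$ by the proof of Lemma 2.1, which proves the first claim. The second is Theorem 3.2(3) with $\varepsilon$ a small multiple of $\tau^2/a^2$. ∎
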